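\documentclass[journal,final,twocolumn,10pt,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Explicit Binary MDS Codes over the Reals\\ for Coded Computing}
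\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded distributed computing, a linear job is split into $k$ tasks and encoded over $n$ nodes, and the execution time is smallest when the code is maximum distance separable (MDS). Binary codes, whose generator matrices have entries $\pm1$, encode real data by additions and subtractions alone. At rates bounded away from one, binary codes that are MDS over the reals have been available only through probabilistic arguments. We construct them explicitly. For every prime $p\equiv1\pmod 6$, we exhibit a Reed--Solomon code over $\F_p$, of dimension $k=5(p-1)/6+1$ and of any length between $k$ and $p-1-p^{2/3}$, with a generator matrix whose entries are all $\pm1$. The same matrix is MDS over the reals. For every asymptotic rate above $5/6$, this gives explicit binary codes whose execution time equals the optimum for every realization of the run times. Lower rates are reached by cutting each task into $\ell$ subtasks, where $\ell\ge2$ is a power of two that does not grow with $n$: a second construction then covers every asymptotic rate above $1/(2\ell-1)$. For integer (fixed-point) data and fixed $\ell$, both families are decoded exactly, from any $k$ nodes, in time quasi-linear in $n$. Any $k+2\tau$ nodes suffice when $\tau$ of them return wrong results.
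\end{abstract}

\section{Introduction}
A computation that is spread over many machines has to wait for the slowest of them. For linear jobs, erasure coding removes most of this delay. The job is divided into $k$ tasks, $n$ linear combinations of the tasks are handed to $n$ nodes, and the result is decoded from the nodes that answer first \cite{lee}. No linear scheme can decode from fewer than $k$ answers. The schemes that can decode from \emph{any} $k$ answers are the maximum distance separable (MDS) codes.

The usual real MDS codes are built from Vandermonde matrices. Their entries are large or irrational, and decoding them is sensitive to rounding. Soleymani, Jamali, and Mahdavifar \cite{sjm} therefore proposed to use \emph{binary} codes, with generator entries in $\{\pm1\}$, and to run them over the real numbers. They proved that the normalized average execution time of random binary codes is within $O(\log n/n)$ of the MDS value. They also observed numerically that Reed--Muller (RM) codes, which are explicit, come within a few percent of it. Finding the binary codes that minimize the execution time was left open (see the discussion after Proposition~7 in \cite{sjm}). The best one could hope for is a code that is binary, explicit, quickly decodable, and has no gap to the MDS value at all.

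Over $\F_2$ there is no such code, since all MDS codes over that field are trivial. In this paper we show that over the reals there is one, for every asymptotic rate above $5/6$, with fast decoding for integer data. The reason is that certain Reed--Solomon (RS) codes over a \emph{large} prime field have a basis of $\pm1$ vectors. All but a vanishing fraction of these vectors are cyclic shifts of one sequence, which is the Legendre symbol with one third of its signs reversed.

\subsection{Related Work}
MDS codes were brought to distributed matrix multiplication in \cite{lee}, and their numerical behavior was improved in \cite{fahim,rt}. The designs in \cite{rt} cut each task into subtasks and use either rotation matrices or circulant permutation matrices whose size grows with $n$. If the MDS property is to hold modulo $2$, growth is unavoidable. Indeed, an MDS code of dimension at least two over an alphabet of size $2^\ell$ has $n-k<2^\ell$ \cite{singleton}. Polar codes \cite{bartan} and RM codes \cite{sjm} are binary and explicit, but they are not MDS.

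Integer matrices with small entries and no vanishing maximal minor have also been studied in sparse recovery. Fukshansky, Needell, and Sudakov \cite{fns} proved that they exist with entries in $\{0,\pm1\}$ and $n\approx1.29k$. Karingula and Lovett \cite{kl} proved that entries of size polynomial in $n/k$ suffice. For entries $\pm1$, Tikhomirov's estimate $(1/2+o(1))^k$ for the singularity probability \cite{tikh}, recently sharpened in \cite{hsw}, combines with a union bound to give existence at all rates above $0.773$; see \cite{fssz} for a relaxed version of the problem. Thus bare existence at rates above $5/6$ is not new. All of these proofs are probabilistic. They do not point to a particular matrix, they give no efficient test of a sampled one, and they provide no fast decoder. On the explicit side, Konyagin and Sudakov \cite{ks} reduce a Vandermonde matrix modulo a prime, and Ryutin \cite{ryutin} gives a recovery algorithm for their matrices. At constant rate, those matrices have entries of order $n$. We know of no earlier explicit $\pm1$ family whose rate is bounded away from one.

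As in \cite{ks}, we certify the MDS property modulo a prime. This leads to polynomials that take only two values on $\F_p^*$. Bir\'o \cite{biro} proved that, with a few exceptions, such a polynomial has degree at least $3(p-1)/4$. The main new ingredient here is a two-valued polynomial of degree $5(p-1)/6$ with almost no vanishing coefficients. The other tools are classical: the spectral description of cyclic codes \cite{blahut}, Sidelnikov sequences \cite{sid}, a counting argument familiar from congruences with factorials \cite{gls}, and $p$-adic lifting \cite{dixon}.

\subsection{Our Contributions}
The results of this paper are the following.
\begin{itemize}
\item For primes $p\equiv1\pmod6$, we construct RS codes over $\F_p$ of dimension $5(p-1)/6+1$ and length $p-O(p^{2/3})$ that have $\pm1$ generator matrices (Theorem~\ref{thm:main}). These matrices are MDS over $\R$. The prime is asymptotically as small as possible, and a random matrix is exponentially unlikely to be MDS modulo such a prime (Proposition~\ref{prop:random}).
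\item When each task is cut into $\ell$ subtasks, with $\ell\ge2$ a power of two, we construct binary MDS codes of every asymptotic rate above $1/(2\ell-1)$ (Theorem~\ref{thm:array}). Some cutting is necessary at rates $1/2$ and below (Proposition~\ref{prop:limit}).
\item For the parameters covered by these constructions, we solve the optimal-code problem of \cite{sjm} in its real-arithmetic form. The codes attain the MDS execution time exactly, whatever the distribution of the run times (Corollary~\ref{cor:time}).
\item For integer data and fixed $\ell$, we give a decoder that is quasi-linear in $n$, loses no precision, works for every pattern of stragglers, and corrects wrong results up to half the minimum distance (Theorem~\ref{thm:dec}).
\end{itemize}
The results have three restrictions. Without cutting tasks, we do not reach rates below $5/6$. The dimension $k$ is tied to a prime, so a prescribed rate is met only up to $o(1)$. Finally, the decoder relies on exact integer arithmetic, and we make no claim about conditioning in floating point.

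Section~\ref{sec:model} fixes the model, and Section~\ref{sec:limits} records two limits. The two constructions occupy Sections~\ref{sec:scalar} and~\ref{sec:array}, and the decoder is in Section~\ref{sec:dec}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{sjm} with one extra parameter. A linear job is divided into $k$ tasks, and each task into $\ell$ equal subtasks. For a matrix--vector product, this means that the rows of the matrix are divided into $k\ell$ groups. An \emph{$(n,k,\ell)$ binary code}, with $k\le n$, is a matrix $\bG\in\{\pm1\}^{k\ell\times n\ell}$ whose columns are grouped into $n$ blocks of size $\ell$. Node $j$ computes the $\ell$ signed sums of subtasks that block $j$ prescribes. Each node thus performs a fraction $1/k$ of the job, whatever the value of $\ell$. The rate is $k/n$. We call the code \emph{scalar} if $\ell=1$, which is the case treated in \cite{sjm}.

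The results of the subtasks are vectors, and they are decoded one coordinate at a time. We may therefore regard the unknown as a row vector $\bx\in\R^{k\ell}$, with node $j$ returning block $j$ of $\bx\bG$. For $\cS\subseteq\{1,\dots,n\}$, let $\bG_\cS$ consist of the blocks indexed by $\cS$. The code is \emph{MDS} if $\bG_\cS$ is invertible over $\R$ whenever $|\cS|=k$.

Let $T_{(k)}$ be the $k$-th smallest run time of the nodes. The execution time $T$ is the first moment at which the returned blocks determine $\bx$. Counting equations shows that $T\ge T_{(k)}$ for every linear code, binary or not, and MDS codes have $T=T_{(k)}$. Suppose that the run times are independent, each with distribution function $1-e^{-\mu(kt-1)}$ for $t\ge1/k$. Then \cite{lee,sjm}
\begin{equation}\label{eq:mds}
T_{\rm avg}^{\rm MDS}\triangleq\mathbb{E}[T_{(k)}]=\frac1k+\frac1{\mu k}\sum_{i=n-k+1}^{n}\frac1i .
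\end{equation}
As $n\to\infty$, the rate that minimizes \eqref{eq:mds} tends to the solution $R^*$ of
\begin{equation}\label{eq:rstar}
\mu=\frac{R^*}{1-R^*}+\ln(1-R^*).
\end{equation}

Throughout, $p$ is an odd prime, $g$ is a generator of $\F_p^*$, and $\chi$ is the Legendre symbol, so that $\chi(y)=y^{(p-1)/2}$ in $\F_p$. An $(n,k)$ RS code over $\F_p$ consists of the values, at $n$ distinct points, of the polynomials of degree less than $k$. Every $k\times k$ minor of a generator matrix of such a code is nonzero.

\section{Fundamental Limits}\label{sec:limits}
We first bound the rates at which binary MDS codes can exist. Both bounds follow from standard counting arguments, and the first is essentially noted in \cite{fssz}.

\begin{proposition}\label{prop:limit}
A scalar binary MDS code with $k\ge2$ has $n\le2k-2$. An $(n,k,\ell)$ binary MDS code with $k\ell>2^\ell$ has
\begin{equation}\label{eq:plotkin}
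n\le 2^\ell(k-1)\,\frac{k\ell-1}{k\ell-2^\ell}.
\end{equation}
\end{proposition}
\begin{proof}
A nontrivial combination of the rows vanishes on at most $k-1$ blocks. If $\ell=1$, then in each column either the sum or the difference of the first two rows vanishes. This gives the first bound. In general, the $k\ell$ rows take at most $2^\ell$ values on a given block, so at least $k\ell(k\ell2^{-\ell}-1)$ ordered pairs of distinct rows agree there. Each of the $k\ell(k\ell-1)$ pairs agrees on at most $k-1$ blocks. Comparing the two counts gives \eqref{eq:plotkin}.
\end{proof}

Our matrices will be MDS modulo a prime of order $n$. The next statement shows that random sampling is very unlikely to produce such matrices.

\begin{proposition}\label{prop:random}
Let $2\le k\le n$, and let a $k\times n$ matrix over $\F_p$ have independent and identically distributed columns. The probability that all of its $k\times k$ minors are nonzero is at most $\exp\big(-(n-k)^2/(2p+2)\big)$.
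\end{proposition}
\begin{proof}
Condition on the first $k-2$ columns, which we may assume linearly independent. Modulo their span, the other $r=n-k+2$ columns are independent and identically distributed in $\F_p^2$. They must be nonzero and lie on distinct lines through the origin, and there are $p+1$ such lines. This is impossible if $r>p+1$. Otherwise, Maclaurin's inequality shows that the probability is largest when the lines are equally likely. It is then $\prod_{i=0}^{r-1}(1-\frac{i}{p+1})\le\exp(-\frac{r(r-1)}{2p+2})$.
\end{proof}

\section{Scalar Binary MDS Codes}\label{sec:scalar}
We look for $k$ linearly independent polynomials of degree less than $k$ over $\F_p$ that are $\pm1$-valued on a common set of many more than $k$ points. The obvious candidate is $Y^{(p-1)/2}$. Its translates are independent, but each translate vanishes at a new point. After these points are discarded, no redundancy is left. Its dilates $(aY)^{(p-1)/2}$ vanish only at $0$, but they span a single dimension. What is needed is a $\pm1$-valued polynomial of low degree whose dilates span almost everything.

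\subsection{Bases of Dilated Polynomials}
The dilates of a polynomial span the monomials that occur in it \cite{blahut}. We use a version of this fact in which a second polynomial supplies the missing monomials.

\begin{lemma}\label{lem:dil}
Let $k\le p-1$, and let $f=\sum_{i<k}c_iY^i$ and $h=\sum_{i<k}d_iY^i$ be polynomials over $\F_p$. Put $\cZ=\{0\le i<k:c_i=0\}$ and $\nu=|\cZ|$, and suppose that $d_i\ne0$ for all $i\in\cZ$. Then
\begin{equation}\label{eq:basis}
f(g^aY)\ \ (0\le a<k-\nu),\qquad h(g^aY)\ \ (0\le a<\nu)
\end{equation}
form a basis of the polynomials of degree less than $k$. The coordinates of a given polynomial in this basis can be found with $k(\log p)^{O(1)}$ bit operations.
\end{lemma}
\begin{proof}
Combine the two families in \eqref{eq:basis} with coefficients $u_a$ and $v_a$, respectively, and put $U(X)=\sum_au_aX^a$ and $V(X)=\sum_av_aX^a$. The coefficient of $Y^i$ in the combination is
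\[
c_i\,U(g^i)+d_i\,V(g^i).
\]
The points $g^0,\dots,g^{k-1}$ are distinct. The coefficients with $i\in\cZ$ give the values of $V$ at $\nu$ points, and hence determine $V$. The other coefficients then give the values of $U$ at $k-\nu$ points, and hence determine $U$. So the $k$ polynomials are linearly independent. The procedure consists of two interpolations and one multipoint evaluation, each of quasi-linear cost \cite[Ch.~10]{gg}.
\end{proof}

\subsection{A Sign Function of Low Degree}
For the rest of this section, $p=6e+1$. Let $\cN$ be the set of non-cubes in $\F_p^*$, and let
\[
\cF\triangleq\{(z-1)^2/z:\ z\in\cN\}.
\]
Define $s:\F_p^*\to\{\pm1\}$ by
\begin{equation}\label{eq:s}
s(y)\triangleq\begin{cases}-\chi(y),&y\in\cF,\\ \phantom{-}\chi(y),&y\notin\cF.\end{cases}
\end{equation}
We compute the power sums $\sigma_j\triangleq\sum_{y\in\F_p^*}s(y)y^j\in\F_p$. Binomial coefficients with lower index out of range are zero, and $[\,\cdot\,]$ is the indicator of a condition.

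\begin{lemma}\label{lem:sums}
Let $0\le j<6e$, and write $b_r=\binom{2j}{j+r}$. Then
\begin{equation}\label{eq:sigma}
\sigma_j=-[j=3e]+\tfrac23(-1)^{j+e}\,(2b_{3e}-b_e-b_{5e}).
\end{equation}
\end{lemma}
\begin{proof}
Put $y(z)=(z-1)^2/z=z-2+z^{-1}$. We have $y(z)=y(z')$ exactly when $z'\in\{z,z^{-1}\}$. The set $\cN$ is closed under inversion and does not contain $\pm1$. Hence $z\mapsto y(z)$ is two-to-one from $\cN$ onto $\cF$, and $\chi(y(z))=\chi(z)$ on $\cN$. It follows that
\begin{align}
\sigma_j&=\sum_{y\in\F_p^*}\chi(y)y^j-2\sum_{y\in\cF}\chi(y)y^j\nonumber\\
&=\sum_{y\in\F_p^*}y^{j+3e}-\sum_{z\in\cN}z^{3e}\,y(z)^j.\label{eq:split}
\end{align}
Recall that $\sum_{z\in\F_p^*}z^m$ equals $-1$ if $6e$ divides $m$, and equals $0$ otherwise. So the first sum in \eqref{eq:split} is $-[j=3e]$.

The indicator of $\cN$ on $\F_p^*$ is $(2-z^{2e}-z^{4e})/3$. By the binomial theorem, $y(z)^j=\sum_{|r|\le j}(-1)^{j+r}b_rz^r$. The second sum in \eqref{eq:split} therefore equals
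\[
\frac13\sum_{|r|\le j}(-1)^{j+r}b_r\sum_{z\in\F_p^*}\big(2z^{3e}-z^{5e}-z^{e}\big)z^r .
\]
Since $|r|<6e$, the inner sum is $-2$ for $r=\pm3e$, is $1$ for $r=\pm e$ and for $r=\pm5e$, and is $0$ for all other $r$. These six values of $r$ have the parity of $e$, and $b_{-r}=b_r$. This gives \eqref{eq:sigma}.
\end{proof}

Let $f=\sum_{i=0}^{6e-1}c_iY^i\in\F_p[Y]$ be the polynomial that agrees with $s$ on $\F_p^*$. Then $c_i=-\sum_{y}s(y)y^{-i}$, that is,
\begin{equation}\label{eq:coef}
c_0=-\sigma_0,\qquad c_i=-\sigma_{6e-i}\quad(1\le i<6e).
\end{equation}

\begin{lemma}\label{lem:deg}
The polynomial $f$ has degree $5e$. Moreover, $c_0=0$, and $c_i\ne0$ for all $e<i\le5e$.
\end{lemma}
\begin{proof}
By \eqref{eq:coef}, we must show that $\sigma_j=0$ for $0\le j<e$ and that $\sigma_j\ne0$ for $e\le j<5e$. We apply \eqref{eq:sigma} in four ranges.

If $j<e$, then $b_e=b_{3e}=b_{5e}=0$.

If $e\le j<3e$, then $b_{3e}=b_{5e}=0$. Also, $p$ does not divide $b_e$, because $2j<p$.

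If $j=3e$, then $b_{5e}=0$, $b_{3e}=1$, and $b_e=\binom{p-1}{4e}\equiv1\pmod p$. Hence $\sigma_j=-1+\frac23=-\frac13$.

If $3e<j<5e$, then $b_{5e}=0$, and $p$ divides $(2j)!$ exactly once. Since $j\pm e<p$, the prime $p$ divides $b_e$. Since $j+3e\ge p$, it does not divide $b_{3e}$.
\end{proof}

Only the lowest coefficients remain. Let
\[
\cZ\triangleq\{0\le i\le5e:c_i=0\},\qquad\nu\triangleq|\cZ|.
\]
By Lemma~\ref{lem:deg}, $0\in\cZ\subseteq\{0,\dots,e\}$. The next lemma, proved in the Appendix, shows that $\cZ$ is small.

\begin{lemma}\label{lem:few}
For every prime $p=6e+1$, we have $\nu<p^{2/3}$.
\end{lemma}

\subsection{The Construction}
Let $k=5e+1$ and $k\le n\le p-1-\nu$. Define the $k\times n$ matrix
\begin{equation}\label{eq:G}
\bG\triangleq\begin{bmatrix}\big(s(g^{a+j})\big)_{0\le a<k-\nu,\ 1\le j\le n}\\[1.5mm]
\big(\chi(1-g^{a+j})\big)_{0\le a<\nu,\ 1\le j\le n}\end{bmatrix}.
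\end{equation}
It consists of two Hankel matrices. The lower one is a short stack of shifts of a Sidelnikov sequence.

\begin{theorem}[Explicit Binary MDS Codes]\label{thm:main}
Let $p\equiv1\pmod6$ be prime, let $k=5(p-1)/6+1$, and let $k\le n\le p-1-\nu$. This range includes every $n$ with $k\le n\le p-1-p^{2/3}$. Then all entries of the matrix \eqref{eq:G} are $\pm1$, and its reduction modulo $p$ generates an $(n,k)$ RS code. In particular, every $k\times k$ minor of $\bG$ is a nonzero integer, so $\bG$ is a scalar binary MDS code.
\end{theorem}
\begin{proof}
The upper part has entries $\pm1$ by \eqref{eq:s}. In the lower part, $1\le a+j\le\nu-1+n\le p-2$. So $1-g^{a+j}\ne0$, and these entries are also $\pm1$.

Let $h=(1-Y)^{3e}$. Modulo $p$, the rows of $\bG$ list the values of the polynomials \eqref{eq:basis} at the distinct points $g,g^2,\dots,g^n$. Both $f$ and $h$ have degree less than $k$. For $i\in\cZ$ we have $i\le e$, so the coefficient $(-1)^i\binom{3e}{i}$ of $Y^i$ in $h$ is nonzero in $\F_p$. By Lemma~\ref{lem:dil}, the rows generate an RS code. Hence no $k\times k$ minor of $\bG$ is divisible by $p$. The statement about the range of $n$ follows from Lemma~\ref{lem:few}.
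\end{proof}

\noindent\textbf{Remark 1.} If $\cZ=\{0\}$, the lower part of \eqref{eq:G} can be dropped. In this case $f/Y$ has degree $5e-1$ and no vanishing coefficient. By Lemma~\ref{lem:dil}, the first $5e$ cyclic shifts of $(s(g^j))_{0\le j<6e}$ generate an RS code up to column scaling. They form a binary MDS code of length $p-1$ and rate exactly $5/6$.

\noindent\textbf{Remark 2.} Every linear MDS code over $\F_p$ with $2\le k\le p$ has length at most $p+1$ \cite{ball}. At rate $5/6$, restricting the generator to two symbols therefore costs asymptotically nothing in the size of the prime field.

\noindent\textbf{Remark 3.} The alphabet $\{0,1\}$ can be used instead. Change the signs of columns so that the first row is the all-one vector, and replace every other row by its average with the first. The result is a $0/1$ matrix, and it is still MDS.

\section{Binary MDS Codes at Lower Rates}\label{sec:array}
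By Proposition~\ref{prop:limit}, small rates require $\ell>1$. In this section we show that a value of $\ell$ depending only on the rate is enough. The Legendre symbol is replaced by a character of order $2\ell$, which has lower degree modulo $p$, and its values are represented by $\pm1$ matrices.

Let $\ell\ge2$ be a power of two, and let $\cO=\Z[X]/(X^\ell+1)$, with $\zeta$ the class of $X$. Since $X^\ell+1$ is irreducible over $\Q$, the ring $\cO$ is a subring of the field $\Q(\zeta)$. We identify the row vector $(v_0,\dots,v_{\ell-1})$ with $\sum_iv_i\zeta^i$. Multiplication by $\zeta$ is then given by a signed permutation matrix $\bJ$, the negacyclic shift. Put
\[
\bB\triangleq\bI+\bJ+\dots+\bJ^{\ell-1}.
\]
The $\ell$ summands have disjoint supports, so all entries of $\bB$ are $\pm1$. Also $\bB(\bI-\bJ)=2\bI$, so $\bB$ is invertible.

Let $p=2\ell m+1$ be prime, and let $\lambda(y)$ denote the discrete logarithm of $y\in\F_p^*$ to the base $g$. For $k=m+1$ and $k\le n\le p-1-k$, define the block matrix
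\begin{equation}\label{eq:GA}
\bG\triangleq\Big(\bJ^{\lambda(1-g^{a+j})}\,\bB\Big)_{0\le a<k,\ 1\le j\le n}.
\end{equation}
This is well defined because $1\le a+j\le p-2$.

\begin{theorem}\label{thm:array}
Let $\ell\ge2$ be a power of two, let $p=2\ell m+1$ be prime, let $k=m+1$, and let $k\le n\le(2\ell-1)m-1$. Then \eqref{eq:GA} is an $(n,k,\ell)$ binary MDS code.
\end{theorem}
\begin{proof}
Each block is obtained from $\bB$ by permuting rows and changing their signs, so $\bG$ is binary. Let $\bM$ be the $k\times n$ matrix over $\cO$ with entries $\zeta^{\lambda(1-g^{a+j})}$. The element $\omega=g^m$ satisfies $\omega^\ell=-1$. Hence $\zeta\mapsto\omega$ defines a ring homomorphism $\cO\to\F_p$, and it sends $\zeta^{\lambda(y)}$ to $y^m$.

The image of row $a$ of $\bM$ lists the values of $(1-g^aY)^m$ at $g,\dots,g^n$. The polynomial $(1-Y)^m$ has no vanishing coefficient. By Lemma~\ref{lem:dil} with $\nu=0$, the image of $\bM$ generates an RS code. So every $k\times k$ submatrix $\bM_\cS$ has nonzero determinant and is invertible over $\Q(\zeta)$.

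The map $\bx\mapsto\bx\bG_\cS$ on $\Q^{k\ell}$ is multiplication by $\bM_\cS$, followed by multiplication of each block by $\bB$. It is thus invertible, and $\det\bG_\cS\ne0$.
\end{proof}

\begin{corollary}[Optimal Execution Time]\label{cor:time}
Let $\ell=1$ and $5/6<R<1$, or let $\ell\ge2$ be a power of two and $1/(2\ell-1)<R<1$. For all sufficiently large $n$, an $(n,k,\ell)$ binary MDS code with $k=(R+o(1))n$ can be constructed deterministically in time polynomial in $n$. For every realization of the run times, its execution time is the smallest possible for a linear code with the same $n$ and $k$. In the shifted-exponential model, its average execution time equals \eqref{eq:mds}.
\end{corollary}
\begin{proof}
For $\ell=1$, take the least prime $p\equiv1\pmod6$ above $6Rn/5$. By the prime number theorem for arithmetic progressions, $p=(6R/5+o(1))n$. Then $k=(R+o(1))n$, and $k\le n\le p-1-p^{2/3}$ for large $n$, so Theorem~\ref{thm:main} applies. For $\ell\ge2$, take the least prime $p\equiv1\pmod{2\ell}$ above $2\ell Rn$. Then $m=(R+o(1))n$, and Theorem~\ref{thm:array} applies. Since $p=O(n)$, the prime, the generator $g$, the set $\cZ$, and all entries can be computed directly in polynomial time. The remaining claims follow from $T=T_{(k)}$.
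\end{proof}

\noindent\textbf{Remark 4.} The right side of \eqref{eq:rstar} increases with $R^*$. Hence the scalar codes operate at the optimal rate $R^*$ when $\mu>5-\ln6\approx3.21$. The codes with $\ell=2$ do so when $\mu>\frac12-\ln\frac32\approx0.095$. This includes the value $\mu=1$, with $R^*\approx0.682$, that is used in \cite{sjm}. Every $\mu>0$ is covered by some fixed $\ell$.

\section{Exact Decoding in Quasi-Linear Time}\label{sec:dec}
For arbitrary real data, $\bx$ can be recovered from any $k$ nodes by solving a linear system. We now assume that the data are integers, as they are in fixed-point arithmetic after scaling, and that the nodes compute exactly. If the uncoded results are less than $2^b$ in absolute value, then the coded ones are less than $k\ell2^b$. The nodes thus need only $\lceil\log_2k\ell\rceil$ extra bits, and they never reduce modulo $p$. The prime appears only in the decoder, which recovers $\bx$ one base-$p$ digit at a time, as in \cite{dixon}.

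\begin{theorem}\label{thm:dec}
Fix $\ell$, and let $\bG$ be a code from Theorem~\ref{thm:main} or Theorem~\ref{thm:array}. Let $\bx\in\Z^{k\ell}$ have entries less than $2^b$ in absolute value. Suppose that $k+2\tau$ nodes have answered, and that at most $\tau$ of their answers differ from the corresponding blocks of $\bx\bG$. Then a deterministic algorithm recovers $\bx$ exactly with $n(b+\log n)^{O(1)}$ bit operations. The product $\bx\bG$ can be computed within the same bound.
\end{theorem}
\begin{proof}
Note that $p=O(n)$. Multiplying by a Hankel matrix amounts to one polynomial multiplication, which has quasi-linear cost \cite[Ch.~8]{gg}. The matrix \eqref{eq:G} consists of two Hankel matrices, and \eqref{eq:GA} interleaves $\ell^2$ of them. This proves the last claim.

For decoding, let $\cS$ be the set of nodes that have answered. An answer that is not an integer vector in the permitted range is certainly wrong, and we replace it by zero. Let $t$ be the least integer with $p^t\ge2^{\ell(b+2\ell)}$.

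\emph{Step 1: reduction modulo $p^t$.} If $\ell=1$, let $\hat\bx$ and $\hat\bG$ be $\bx$ and $\bG$ modulo $p^t$, and reduce the answers likewise.

If $\ell\ge2$, regard $\omega$ as an integer and put $\hat\omega=\omega^{p^{t-1}}\bmod p^t$. Then $\hat\omega\equiv\omega\pmod p$ and $\hat\omega^\ell\equiv-1\pmod{p^t}$. So $\zeta\mapsto\hat\omega$ defines a surjective homomorphism $\theta:\cO\to\Z/p^t\Z$. View $\bx$ as an element of $\cO^k$, and put $\hat\bx=\theta(\bx)$ and $\hat\bG=\theta(\bM)$. Multiply each answer by $\bI-\bJ$, apply $\theta$, and divide by $2$.

In both cases we obtain $\br\in(\Z/p^t\Z)^{\cS}$ that differs from $\hat\bx\hat\bG_\cS$ in at most $\tau$ positions. The matrix $\hat\bG$ consists of at most two Hankel matrices. Modulo $p$, it generates an RS code in a basis of the form \eqref{eq:basis}.

\emph{Step 2: lifting.} Modulo $p$, the vector $\br$ is within distance $\tau$ of a word of an RS code of length $k+2\tau$ and dimension $k$. A fast RS decoder \cite{gao} finds the corresponding polynomial with $n(\log n)^{O(1)}$ bit operations. Lemma~\ref{lem:dil} then gives the vector $\bx_0\in\{0,\dots,p-1\}^k$ for which $\hat\bx=\bx_0+p\bx'$ with some $\bx'$.

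Compute $\br-\bx_0\hat\bG_\cS$, represent its entries in $\{0,\dots,p^t-1\}$, divide them by $p$, and round down. At every correct position the division is exact, and the quotient equals the corresponding entry of $\bx'\hat\bG_\cS$ modulo $p^{t-1}$. This is the same problem with $t-1$ in place of $t$, again with at most $\tau$ wrong positions. After $t$ rounds we know $\hat\bx$.

\emph{Step 3: return to the integers.} If $\ell=1$, then $p^t\ge2^{b+2}$, so $\bx$ consists of the representatives of $\hat\bx$ of least absolute value.

If $\ell\ge2$, let $\Lambda\subset\Z^\ell$ be the kernel of $\theta$. It is an ideal of index $p^t$, with lattice basis $p^t$ and $\zeta^i-\hat\omega^i$ for $1\le i<\ell$. For nonzero $v\in\Lambda$, the vectors $v,\zeta v,\dots,\zeta^{\ell-1}v$ lie in $\Lambda$, are linearly independent, and have equal length. Hadamard's inequality gives $\|v\|_2^\ell\ge p^t$, and so $\|v\|_2\ge2^{b+2\ell}$.

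Let $x\in\cO$ be a component of $\bx$, and let $w\in\Z\subset\cO$ represent $\theta(x)$. Then $w-x\in\Lambda$ and $\|x\|_2\le\sqrt\ell\,2^b$. In polynomial time, Babai's algorithm \cite{babai} finds $v\in\Lambda$ whose distance from $w$ is at most $2^{\ell/2}$ times the least possible. Therefore
\[
\|v-(w-x)\|_2\le(2^{\ell/2}+1)\sqrt\ell\,2^b<2^{b+2\ell},
\]
which forces $x=w-v$.

There are $t=O(b+1)$ rounds in Step 2, and $p^t$ has $O(b+\log n)$ bits. Steps 1 and 3 treat each of $O(n)$ blocks separately. The bound on the running time follows.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
\noindent\textbf{Example 1.} Let $p=19$, so that $e=3$. The cubes are $1,7,8,11,12,18$, and $\cF=\{1,5,7,8,10,14\}$. The function $s$ equals $+1$ on
\[
\{4,6,8,9,10,11,14,16,17\}.
\]
These nine numbers sum to $95=5\cdot19$, and their squares sum to $1159=61\cdot19$. So $\sigma_0=\sigma_1=\sigma_2=0$, as Lemma~\ref{lem:sums} predicts.

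The congruence \eqref{eq:crit} of the Appendix fails for $i=1$ and $i=2$, and \eqref{eq:sigma} gives $\sigma_{15}=1$. Hence $\cZ=\{0\}$. With $g=2$, the sequence $(s(g^j))_{0\le j<18}$ is
\[
({-}\,{-}\,{+}\,{+}\,{+}\,{-}\,{-}\,{+}\,{+}\,{-}\,{+}\,{-}\,{+}\,{-}\,{+}\,{-}\,{-}\,{+}).
\]
By Remark~1, its first $15$ cyclic shifts form a scalar binary MDS code of length $18$. It tolerates any three stragglers.

\noindent\textbf{Example 2.} For $\mu=1$ and $n=16$, $64$, and $128$, the optimal MDS dimensions reported in \cite[Table~I]{sjm} are $k=11$, $44$, and $88$. In each case $p=4k-3$ is prime, so Theorem~\ref{thm:array} applies with $\ell=2$. Table~\ref{tab} compares the resulting codes with the explicit codes considered in \cite{sjm}, which do not cut tasks.

\begin{table}[t]
\centering
\caption{Gap of the average execution time to the optimum for $\mu=1$. The polar and RM values are from \cite{sjm}, each at its own best dimension.}
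\label{tab}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$n$&$k$&$p$&Polar&RM&Theorem~\ref{thm:array}, $\ell=2$\\\hline\hline
$16$&$11$&$41$&$14\%$&$3.6\%$&$0$\\\hline
$64$&$44$&$173$&$20\%$&$2.6\%$&$0$\\\hline
$128$&$88$&$349$&$19\%$&$2.8\%$&$0$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
We showed that, for primes $p\equiv1\pmod6$, there are RS codes over $\F_p$ of nearly full length and of rate $5/6+o(1)$ that have $\pm1$ generator matrices. Over the reals, these matrices are explicit binary codes with exactly the MDS execution time. Cutting each task into a number of subtasks that depends only on the rate extends this to every constant rate. For integer data, the RS structure also gives exact decoding in quasi-linear time.

Two questions remain. The first is to construct scalar binary MDS codes explicitly at rates between $1/2$ and $5/6$. Bir\'o's bound \cite{biro} suggests that going below $3/4$ will need a certificate other than an RS code on $\F_p^*$. The second is to determine the condition numbers of the matrices $\bG_\cS$, which govern decoding when the nodes work in floating point.

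\appendix[Proof of Lemma~\ref{lem:few}]
We first show that, for $0\le i<e$, the coefficient $c_i$ vanishes if and only if
\begin{equation}\label{eq:crit}
\prod_{l=0}^{i-1}\big((6l+3)^2-4\big)\equiv\prod_{l=0}^{i-1}(6l+3)^2\pmod p .
\end{equation}
Both conditions hold for $i=0$. Let $1\le i<e$ and $j=6e-i$. For $r\in\{e,3e,5e\}$ we have
\[
2j=p+(p-2-2i),\qquad j+r=p+(r-1-i),
\]
and both terms in parentheses lie in $\{0,\dots,p-1\}$. By Lucas' theorem,
\begin{align*}
b_r&\equiv\binom{p-2-2i}{r-1-i}\equiv(-1)^{r-1-i}\binom{r+i}{2i+1}\\
&=\frac{(-1)^{e-1-i}}{(2i+1)!}\prod_{l=-i}^{i}(r+l)\pmod p .
\end{align*}
In $\F_p$, the three values of $r$ are $-\rho$ with $\rho=\frac16,\frac12,\frac56$, and
\[
\prod_{l=-i}^{i}(l-\rho)=(-1)^{i+1}(i+\rho)\prod_{l=0}^{i-1}(l+\rho)(l+1-\rho).
\]
The last product is the same for $\rho=\frac16$ and $\rho=\frac56$. Moreover,
\[
(i+\tfrac16)+(i+\tfrac56)=2(i+\tfrac12)=2i+1\ne0 .
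\]
By \eqref{eq:sigma} and \eqref{eq:coef}, $c_i$ is therefore equal to a nonzero constant times
\[
\prod_{l=0}^{i-1}(l+\tfrac12)^2-\prod_{l=0}^{i-1}(l+\tfrac16)(l+\tfrac56).
\]
Multiplying by $36^i$ gives the criterion \eqref{eq:crit}.

Next, suppose that $i$ and $i+d$ both satisfy \eqref{eq:crit}, where $0\le i<i+d<e$. The right side of \eqref{eq:crit} is nonzero modulo $p$, so we may divide one congruence by the other. This shows that $i$ is a root in $\F_p$ of
\[
\prod_{l=0}^{d-1}\big((6X+6l+3)^2-4\big)-\prod_{l=0}^{d-1}(6X+6l+3)^2 .
\]
This polynomial has degree exactly $2d-2$, since its leading coefficient is $-4d\cdot36^{d-1}\ne0$. Hence, for each $d$, there are at most $2d-2$ such values of $i$.

List the solutions of \eqref{eq:crit} in $\{0,\dots,e-1\}$ in increasing order, and let $D=\lfloor e^{1/3}\rfloor\ge1$. At most $\sum_{d=1}^{D}(2d-2)=D^2-D$ of the gaps between consecutive solutions have length at most $D$. At most $e/(D+1)\le e^{2/3}$ of them are longer. So there are at most $1+D^2-D+e^{2/3}\le2e^{2/3}$ solutions. The only other possible element of $\cZ$ is $e$. Therefore
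\[
\nu\le2e^{2/3}+1\le3e^{2/3}<(6e)^{2/3}<p^{2/3},
\]
which completes the proof.\hfill$\square$

\end{document}
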